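# Canonical Representations of Structural Causal Models with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lara (2025a) showed that Markovian structural causal models, up to counterfactual equivalence, correspond to families of measurable random-process laws. We extend this representation to arbitrary hidden confounding and arbitrary Borel state spaces. A joint law of one-step-ahead counterfactuals comes from a structural model with a given confounding structure if and only if the process of each variable has a measurable version and every finite discretization respects that structure. More precisely, the distance to the nearest structural model, uniformly over all counterfactual queries, is attained and equals a supremum of finite-dimensional distances. We determine exactly the graphs on which this joint law characterizes counterfactual equivalence. For mechanisms that are continuous in the parents, it does so on every graph. We also prove that normalizations always exist, which answers a question of De Lara.

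## 1 Introduction

Causal questions are usually sorted along the three rungs of Pearl's ladder (Pearl, 2009). An agronomist may ask how yield varies with fertilizer across fields (*observation*), what yield an imposed dose would give (*intervention*), or what one particular field would have produced under another dose (*counterfactual*). The last question concerns a joint law across several worlds. Experiments do not determine this law. The analyst has to postulate it, and so needs to know which postulates are coherent with the causal diagram.

De Lara (2025a) settled this for *Markovian* structural causal models (SCMs), in which no two variables share a hidden cause. For each variable, one chooses the law of its responses to all values of its parents. If these laws have measurable versions, they come from an SCM (his Theorem 26), and they determine its counterfactual equivalence class (his Theorem 28). He proposes the non-Markovian case as future work.

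Hidden common causes, such as soil quality in our example, are the usual situation. To our knowledge, the existing characterizations for general confounding structures need finite state spaces (Rosset et al., 2018; Navascués and Wolfe, 2020; Zhang et al., 2022). This paper removes the Markov and finiteness assumptions together. It also replaces the existence statement by an exact formula for the distance to the nearest SCM.

### 1.1 Outline of the paper

Section 1.2 illustrates the two difficulties that confounding creates. Then:

- Section 2 gives the *notation* and two probabilistic lemmas;
- Section 3 recalls *SCMs with hidden confounders*;
- Section 4 contains the *main results*: the representation theorem (Theorem 8), the characterization of counterfactual equivalence (Theorem 10), and their complements;
- Section 5 discusses *related work*.

All proofs are in Appendix A.

### 1.2 Motivating example

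**Independence is not enough.** Take three variables, each pair sharing its own hidden cause. This diagram imposes no independence. Yet the three variables cannot all equal the same fair coin (Fritz, 2012; Steudel and Ay, 2015). A representation theorem must therefore include inequality constraints, and must handle them for uncountably many responses at once.

**The process law may not be enough.** Let $U$ be uniform on $[0,1]$ and let the dose be $T=U$. Compare the responses
$$Y_t=0\qquad\text{and}\qquad Y'_t=\mathbf 1\{t=U\}.$$
The families $(T,(Y_t)_t)$ and $(T,(Y'_t)_t)$ have the same law. Nevertheless, the observed outcomes are $Y_T=0$ and $Y'_T=1$. So the literal extension of De Lara's Theorem 28 is false. We identify exactly the graphs on which this happens.

## 2 Notation and definitions

"Borel space" means standard Borel space, and "measurable" means Borel measurable. We write $[d]=\{1,\dots,d\}$, $g\#P$ for a push-forward, and $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. Product spaces carry the product $\sigma$-algebra. Since cylinders form a generating algebra, the distance $\mathrm{TV}$ on a product is the supremum of the distances between finite-dimensional marginals.

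For each Borel space we fix a measurable injection into $\{0,1\}^{\mathbb N}$, called its *code*. It has a measurable image and a measurable left inverse (Kechris, 1995, Section 15). We write $[y]_k$ for the first $k$ bits of the code of $y$.

### 2.1 Confounding structures

A *confounding structure* $\mathcal H$ is a family of nonempty subsets covering $[d]$, none contained in another (Evans, 2016). Each $h\in\mathcal H$ lists the variables that see one exogenous variable $U_h$. Put
$$L(i)=\{h\in\mathcal H:i\in h\},\qquad L(I)=\bigcup_{i\in I}L(i).$$
Private noise of $i$ can be stored in any $U_h$ with $h\in L(i)$. In the Markovian case, $\mathcal H$ consists of the singletons.

**Definition 1 (Compatibility).** A law on a product $\times_{i=1}^d\mathcal Z_i$ of Borel spaces is *compatible* if it is the law of $(g_i(U_{L(i)}))_{i\in[d]}$, for some measurable maps $g_i$ and independent variables $(U_h)_{h\in\mathcal H}$ with values in Borel spaces.

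For finite $\mathcal Z_i$, the compatible laws are described by finitely many polynomial inequalities (Rosset et al., 2018). The next lemma lets us leave the finite setting.

**Lemma 2 (Closedness).** If the $\mathcal Z_i$ are compact metrizable, every weak limit of compatible laws is compatible.

### 2.2 Composable processes

Let $Q$ be the law of a process $(Y_x)_{x\in\mathcal X}$, indexed by a Borel space, with values in a Borel set $\mathcal Y\subseteq\mathbb R$. Following De Lara, $Q$ is *composable* if it is the law of $(f(x,U))_{x\in\mathcal X}$, with $f$ jointly measurable and $U$ valued in a Borel space.

An *interpolation* of $Q$ is a countable set $D\subseteq\mathcal X$ together with a measurable map $e:\mathcal X\times\mathcal Y^D\to\mathcal Y$ such that, for every $x$,
$$Y_x=e\big(x,(Y_{x'})_{x'\in D}\big)\quad\text{almost surely.}$$

**Lemma 3 (Interpolation).** The following are equivalent:

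1. $Q$ is composable;
2. the pseudometric $r(x,x')=\mathbb E\min(1,|Y_x-Y_{x'}|)$ makes $\mathcal X$ separable, and $r(\cdot,x')$ is measurable for every $x'$;
3. $Q$ has an interpolation.

This is a form of the classical criterion for measurable modifications (Cohn, 1972; Hoffmann-Jørgensen, 1973).

## 3 Pearl's causal framework

Fix Borel sets $\mathcal V_1,\dots,\mathcal V_d\subseteq\mathbb R$ with at least two points each, a directed acyclic graph $\mathcal G$ on $[d]$, and a confounding structure $\mathcal H$. By Borel isomorphism, the results that do not mention continuity or quantiles extend to arbitrary Borel state spaces. Put $\mathcal V=\times_i\mathcal V_i$ and $\mathcal X_i=\mathcal V_{\mathrm{pa}(i)}$, which is a single point if $i$ has no parent.

**Definition 4 (Structural causal model).** An SCM $\mathcal M$ consists of independent variables $U_h$, $h\in\mathcal H$, with values in Borel spaces $\mathcal U_h$, and of measurable maps $f_i:\mathcal X_i\times\mathcal U_{L(i)}\to\mathcal V_i$. We write $\mathfrak M$ for the class of these models. We call $\mathcal M$ *continuous* if every $f_i(\cdot,u)$ is continuous.

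As in De Lara (2025a), an *intervention* is a tuple $\Phi=(\phi_i)_{i\in[d]}$ of measurable maps $\phi_i:\mathcal V_i\to\mathcal V_i$. The perfect intervention $\mathrm{do}(I,v_I)$ uses constants on $I$ and the identity elsewhere. The solution under $\Phi$ is defined along a topological order by
$$V_i^\Phi=\phi_i\big(f_i(V^\Phi_{\mathrm{pa}(i)},U_{L(i)})\big).$$
The *counterfactual distributions* are the laws of $(V^{\Phi_1},\dots,V^{\Phi_W})$ for $W\ge1$. They include the observational and interventional distributions.

**Definition 5 (Counterfactual distance).** The distance $\Delta$ between two models is the supremum, over $W$ and $\Phi_1,\dots,\Phi_W$, of the distance $\mathrm{TV}$ between their counterfactual distributions. The models are *counterfactually equivalent* if $\Delta=0$.

## 4 Counterfactual models

### 4.1 Definition and equivalence to structural causal models

Let $\mathbb T=\{(i,x):i\in[d],\,x\in\mathcal X_i\}$. A *response law* is a probability measure $S$ on $\times_{(i,x)\in\mathbb T}\mathcal V_i$. Its coordinate $Y_{i,x}$ is the value that $i$ would take if its parents were set to $x$. We write $S^{(i)}$ for the law of $Y_i=(Y_{i,x})_{x\in\mathcal X_i}$. An SCM entails the response law $S_{\mathcal M}$ of $(f_i(x,U_{L(i)}))_{(i,x)\in\mathbb T}$.

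**Definition 6 (Counterfactual model).** A counterfactual model $\mathcal A=(S,e)$ is a response law $S$ with composable $S^{(1)},\dots,S^{(d)}$, together with an interpolation $(D_i,e_i)$ of each $S^{(i)}$. With $Z_i=(Y_{i,x})_{x\in D_i}$, its counterfactual distributions are defined by
$$V_i^\Phi=\phi_i\big(e_i(V^\Phi_{\mathrm{pa}(i)},Z_i)\big).\tag{1}$$

This definition involves neither exogenous variables nor $\mathcal H$. The confounding structure enters through finite summaries.

**Definition 7 (Tables and defect).** A *table* of $S$ is the law of $(q_i(Y_i))_{i\in[d]}$, where each $q_i$ is measurable, depends on finitely many coordinates, and takes finitely many values. The *defect* of $S$ is
$$\delta(S)=\sup_{p\text{ table of }S}\ \min_{p'\text{ compatible}}\mathrm{TV}(p,p'),$$
where $p'$ lives on the same finite product space as $p$.

**Theorem 8 (Structural representation).** For every $\mathcal V,\mathcal G,\mathcal H$ and every counterfactual model $\mathcal A=(S,e)$,
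$$\min_{\mathcal M\in\mathfrak M}\Delta(\mathcal M,\mathcal A)=\min_{\mathcal M\in\mathfrak M}\mathrm{TV}(S_{\mathcal M},S)=\delta(S).$$
Both minima are attained by a single SCM of the form $f_i(x,u)=e_i(x,g_i(u))$.

In particular, a response law $S$ is entailed by some $\mathcal M\in\mathfrak M$ if and only if every $S^{(i)}$ is composable and every table of $S$ is compatible.

In the Markovian case, all tables are compatible exactly when $S=\otimes_iS^{(i)}$, so we recover De Lara's Theorem 26. In general, a counterfactual model with no structural representation violates a polynomial inequality that involves finitely many perfect interventions. Conversely, suppose each table can be fitted within $\varepsilon$ by a model of its own. Then one SCM fits every counterfactual distribution within $\varepsilon$, whatever the number of worlds.

We next ask when the response law captures the whole counterfactual layer.

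**Definition 9 (Confounded continuous path).** A directed path $j_1\to\dots\to j_m\to i$, with $m\ge1$, is a *confounded continuous path* if $\mathcal V_{j_1},\dots,\mathcal V_{j_m}$ are uncountable and $L(j_1)\cap L(i)\neq\emptyset$.

**Theorem 10 (Characterization of counterfactual equivalence).** The following are equivalent:

1. there is no confounded continuous path;
2. every $\mathcal M\in\mathfrak M$ is counterfactually equivalent to $(S_{\mathcal M},e)$, for every choice of interpolations $e$;
3. $\Delta(\mathcal M_1,\mathcal M_2)=\mathrm{TV}(S_{\mathcal M_1},S_{\mathcal M_2})$ for all $\mathcal M_1,\mathcal M_2\in\mathfrak M$;
4. two models of $\mathfrak M$ are counterfactually equivalent if and only if they entail the same response law.

For continuous SCMs, statements 3 and 4 hold on every graph.

Condition 1 holds for countable state spaces. It holds in the instrumental-variable model with a discrete treatment and arbitrary instrument and outcome. It also holds whenever no variable shares a confounder with one of its proper ancestors, a case that contains De Lara's Theorem 28.

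**Corollary 11 (Canonical representations).**

1. If there is no confounded continuous path, $\mathcal M\mapsto S_{\mathcal M}$ is an isometric bijection from the counterfactual equivalence classes of $\mathfrak M$ onto the response laws with compatible tables and composable $S^{(i)}$.
2. On every graph, it is an isometric bijection from the classes of continuous SCMs onto the response laws with compatible tables such that each $S^{(i)}$ has a continuous-path version on a Borel probability space.

### 4.2 Specifying a counterfactual model

For some confounding structures, the tables only encode independences. Call $I,J\subseteq[d]$ *separated* if $L(I)\cap L(J)=\emptyset$. Let $\eta(S)$ be the maximum, over separated $I,J$, of the distance $\mathrm{TV}$ between the law of $(Y_I,Y_J)$ and the product of its two marginals. Say that $a,b\in[d]$ *cross* if $L(a)$ and $L(b)$ intersect and neither contains the other.

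**Proposition 12 (When independence suffices).**

1. If no two variables cross, every counterfactual model satisfies $\eta(S)/3\le\delta(S)\le(d-1)\eta(S)$.
2. If $a,b$ cross and all $\mathcal V_i$ are infinite, some counterfactual model has $\eta(S)=0<\delta(S)$. If moreover $a$ has a parent, then for any given $W$ this model can be chosen to agree with one SCM of $\mathfrak M$ on all counterfactual distributions with at most $W$ worlds.

Thus Theorem 8 cannot be restricted to a bounded number of worlds.

An analyst may also prescribe only part of $S$. A typical choice is the single-world laws of $(Y_{i,v_{\mathrm{pa}(i)}})_{i\in[d]}$, for $v\in\mathcal V$, together with two-world couplings for each variable.

**Proposition 13 (Partial specification).** Let $\mathcal T$ be a family of finite subsets of $\mathbb T$ containing $\{(i,x),(i,x')\}$ for all $i$ and all $x,x'\in\mathcal X_i$. For $\tau\in\mathcal T$, let $P_\tau$ be a law on the coordinates in $\tau$. Some $\mathcal M\in\mathfrak M$ entails all the $P_\tau$ if and only if:

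- (a) for each $i$, the prescribed pair laws satisfy condition 2 of Lemma 3;
- (b) for each finite $\mathcal T_0\subseteq\mathcal T$ and each $k$, the $k$-bit truncations of the $P_\tau$, $\tau\in\mathcal T_0$, are marginals of one law that is compatible when its coordinates are grouped by variable.

### 4.3 Normalizations of counterfactual models

Let $\psi_i(\cdot|x)$ be the non-decreasing transport map from $\mathcal N(0,1)$ to the law of $Y_{i,x}$. A *normalization* of $S$ is the law $N$ of a process $(E_{i,x})_{(i,x)\in\mathbb T}$ with $\mathcal N(0,1)$ marginals, such that every $N^{(i)}$ is composable and $(\psi_i(E_{i,x}|x))_{(i,x)}\sim S$. Its defect is given by Definition 7.

De Lara proves existence in the Markovian case when the $\psi_i(\cdot|x)$ are injective (his Proposition 32). In the footnote that follows, he leaves the non-injective case open. This case occurs as soon as a response has an atom.

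**Proposition 14 (Normalizations always exist).** Every response law $S$ with composable $S^{(1)},\dots,S^{(d)}$ has a normalization $N$ with $\delta(N)=\delta(S)$.

### 4.4 Arbitrary mechanisms on arbitrary graphs

Corollary 11 leaves out discontinuous SCMs on graphs with a confounded continuous path. We give an exact criterion that covers these models as well, for countably many interventions at a time.

The *natural value* of $i$ under $\Phi$ is $\bar V_i^\Phi=f_i(V^\Phi_{\mathrm{pa}(i)},U_{L(i)})$. Natural values determine $V^\Phi$. Each is itself a counterfactual variable, obtained by replacing $\phi_i$ with the identity.

Fix interventions $(\Phi_w)_{w\ge1}$ and a candidate law $Q$ on $\mathcal V^{\mathbb N}$ for their natural values $\bar V=(\bar V^w)_{w\ge1}$. Put $X_i^w=(\phi_{w,j}(\bar V_j^w))_{j\in\mathrm{pa}(i)}$. For a sequence of positive integers $m=(m_k)$, the problem $\Pi(m,n)$ asks for random maps
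$$R_{i,k}:\{0,1\}^{m_k}\to\{0,1\}^k,\qquad i\in[d],\ k\le n,$$
coupled with $\bar V\sim Q$, such that the law of $((R_{i,k})_{k\le n})_{i\in[d]}$ is compatible and
$$\mathbb P\big(R_{i,k}([X_i^w]_{m_k})\ne[\bar V_i^w]_k\big)\le2^{-k}\qquad(i\in[d],\ w\le k\le n).\tag{2}$$
Only finitely many bits occur, so this is a finite polynomial feasibility problem.

**Theorem 15 (Arbitrary mechanisms).** On every graph, $Q$ is the law of $(\bar V^{\Phi_w})_{w\ge1}$ in some $\mathcal M\in\mathfrak M$ if and only if there is a sequence $m$ such that $\Pi(m,n)$ is feasible for every $n$.

Taking every $\Phi_w$ to be the identity characterizes the observational distributions of $\mathfrak M$. The next result shows that two natural strengthenings are false.

**Proposition 16 (Limits of the representation).**

1. There are $\mathcal V,\mathcal G,\mathcal H$ with $d=4$, and an SCM $\mathcal M_*$ on $\mathcal G$ with one global confounder, such that $\inf_{\mathcal M\in\mathfrak M}\Delta(\mathcal M,\mathcal M_*)=0$ and the infimum is not attained.
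2. On the graph $1\to2$, there is a law for $(\bar V^\Phi)_\Phi$, indexed by all interventions, that no SCM entails, although each countable marginal is entailed by an SCM.

By item 1, conditions that are stable under $\Delta$-limits cannot characterize the counterfactual layers of arbitrary SCMs on all graphs. This excludes every system of non-strict polynomial inequalities.

## 5 Related work

### 5.1 Response functions and potential outcomes

Placing a law on response functions goes back to Balke and Pearl (1994). Zhang et al. (2022) construct canonical SCMs for arbitrary diagrams with finite state spaces. Translations from potential outcomes to SCMs are also known when the confounding is left unrestricted (De Lara, 2025b). Theorem 8 keeps a prescribed confounding structure and allows any state space.

Gill and Robins (2001) studied the difficulties that null sets cause with continuous treatments. Theorem 10 gives an exact graphical boundary for such difficulties at the counterfactual layer.

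### 5.2 Causal compatibility

For finite outcomes, Lemma 2 is due to Rosset et al. (2018). Their proof bounds the cardinality of the hidden variables, and the bound diverges as the discretization is refined. Evans (2023, Section 5) lists this reliance on finite state spaces among the obstacles to treating continuous variables.

Our proof uses the arrays of the inflation technique (Wolfe et al., 2019), which Navascués and Wolfe (2020) proved complete for finite outcomes. We extract an exact model from the limiting array with the Aldous–Hoover theorem, as Diaconis and Janson (2008) do for graph limits.

For finite observed variables, Evans (2023) characterized the graphs with no inequality constraints. The example in Proposition 12 uses Fritz's (2012) embedding of a Bell scenario, the box of Popescu and Rohrlich (1994), and additive secret sharing.

### 5.3 Copulas and couplings

Proposition 14 rests on the distributional transform (Rüschendorf, 2009), applied with one randomizer per variable, shared by all worlds. Transport-based models (De Lara et al., 2024) specify couplings between two worlds. Proposition 13 determines when one-step-ahead couplings of this kind extend to an SCM with given confounding.

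## 6 Conclusion

The response laws of SCMs are characterized, under any hidden confounding, by composability and finite compatibility. They classify SCMs up to counterfactual equivalence exactly when there is no confounded continuous path, and they always classify continuous SCMs.

One case is only partly resolved. For discontinuous mechanisms on graphs with a confounded continuous path, we characterize the response laws and the laws of countably many worlds, but not the entire counterfactual layer at once. Proposition 16 shows that such a characterization would have to take a different form.

## Appendix A. Proofs

### A.1 Proofs of Section 2

We use the Aldous–Hoover theorem in the following form (Kallenberg, 2005, Corollary 7.23). Let $\mathcal H$ be finite and let $(A(k))_{k\in\mathbb N^{\mathcal H}}$ take values in a Borel space. Suppose its law is invariant under separate permutations of each index. Then it has the law of $\big(F((\xi_{J,k_J})_{J\subseteq\mathcal H})\big)_k$, for a measurable $F$ and independent uniform variables $\xi_{J,k_J}$.

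**Proof of Lemma 2.** Let $\mu_n\to\mu$ weakly, with each $\mu_n$ compatible. In a representation of $\mu_n$ by maps $g_{n,i}$, take independent copies $U_h^1,U_h^2,\dots$ of each exogenous variable, and set
$$A_i(k)=g_{n,i}\big((U_h^{k_h})_{h\in L(i)}\big),\qquad k\in\mathbb N^{\mathcal H}.$$
Write $\mathbf 1,\mathbf 2$ for the constant multi-indices. The array $A(k)=(A_i(k))_i$ has three properties:

- (a) its law is invariant under separate permutations of each index;
- (b) $A_i(k)=A_i(k')$ almost surely whenever $k,k'$ agree on $L(i)$;
- (c) $(A(\mathbf 1),A(\mathbf 2))\sim\mu_n\otimes\mu_n$.

These arrays live in one compact metrizable space, so their laws converge along a subsequence. The limit satisfies (a), and (c) with $\mu$ in place of $\mu_n$. It satisfies (b) because the events there are closed. Represent it by the Aldous–Hoover theorem, and write $\xi_J$ for the variables that enter $A(\mathbf 1)$.

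Let $k'$ equal $1$ on $L(i)$ and $2$ elsewhere. The entries $A(\mathbf 1)$ and $A(k')$ share exactly the $\xi_J$ with $J\subseteq L(i)$. Given these, $A_i(\mathbf 1)$ and $A_i(k')$ are independent, identically distributed, and equal. Their conditional law is therefore a point mass. Hence, for some measurable $F_i$,
$$A_i(\mathbf 1)=F_i\big((\xi_J)_{J\subseteq L(i)}\big)\quad\text{almost surely.}$$

Given $\xi_\emptyset$, the entries $A(\mathbf 1)$ and $A(\mathbf 2)$ are independent and identically distributed. By (c), every continuous $\varphi$ satisfies
$$\mathbb E\Big[\mathbb E[\varphi(A(\mathbf 1))\mid\xi_\emptyset]^2\Big]=\Big(\int\varphi\,d\mu\Big)^2.$$
So this conditional expectation has variance zero. Using a countable dense set of functions $\varphi$, we can fix a value of $\xi_\emptyset$ for which $(F_i)_i$ has law $\mu$.

For each nonempty $J$, choose $h(J)\in J$. The variables $U_h=(\xi_J)_{J:\,h(J)=h}$ are independent. If $\emptyset\ne J\subseteq L(i)$, then $h(J)\in L(i)$. Thus $F_i$ is a function of $U_{L(i)}$, and $\mu$ is compatible. ∎

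**Proof of Lemma 3.** *1 ⇒ 2.* Measurability follows from Fubini's theorem. Separability holds because the real random variables on a Borel probability space form a separable metric space for convergence in probability.

*2 ⇒ 3.* Enumerate a countable $r$-dense set $D$. Let $a_k(x)$ be its first point at distance less than $2^{-k}$ from $x$; this is a measurable function of $x$. Put $e(x,z)=\lim_kz_{a_k(x)}$ if the limit exists in $\mathcal Y$, and use a fixed value otherwise. Then $e$ is measurable. Since $\sum_kr(x,a_k(x))<\infty$, we have $Y_{a_k(x)}\to Y_x$ almost surely.

*3 ⇒ 1.* Take $U=(Y_x)_{x\in D}$ and $f=e$. ∎

### A.2 Proofs of Section 4.1

**Proof of Theorem 8.** *Lower bound.* Let $\mathcal M\in\mathfrak M$. Every table of $S_{\mathcal M}$ is compatible, so $\delta(S)\le\mathrm{TV}(S_{\mathcal M},S)$.

Under $\mathrm{do}(\mathrm{pa}(i),x)$, variable $i$ equals $f_i(x,U_{L(i)})$ in $\mathcal M$. In $\mathcal A$ it equals $e_i(x,Z_i)=Y_{i,x}$ almost surely. Hence corresponding finite-dimensional marginals of $S_{\mathcal M}$ and $S$ are the same projections of corresponding counterfactual distributions. This gives
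$$\delta(S)\le\mathrm{TV}(S_{\mathcal M},S)\le\Delta(\mathcal M,\mathcal A).\tag{3}$$

*Upper bound.* List the bits of the codes of all coordinates of $Z_i$ in one sequence $B_i\in\{0,1\}^{\mathbb N}$. Then $Z_i=\kappa_i(B_i)$ for a measurable $\kappa_i$. Let $\mu$ be the law of $(B_i)_i$, and let $\pi_n$ keep the first $n$ bits of each sequence.

The law $\pi_n\#\mu$ is a table of $S$, so some compatible law lies within $\delta(S)$ of it. Pad that law with zeros to get a compatible law $\nu_n$ on the compact space $(\{0,1\}^{\mathbb N})^d$. A subsequence converges weakly to some $\nu$, which is compatible by Lemma 2.

For $n\ge k$ we have $\mathrm{TV}(\pi_k\#\nu_n,\pi_k\#\mu)\le\delta(S)$. This passes to the limit because $\pi_k$ is continuous with finite range. Taking the supremum over $k$ gives $\mathrm{TV}(\nu,\mu)\le\delta(S)$. Composing a representation of $\nu$ with the $\kappa_i$, we obtain independent $U_h$ and maps $g_i$ such that
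$$\mathrm{TV}\Big(\mathrm{law}\big((g_i(U_{L(i)}))_i\big),\ \mathrm{law}\big((Z_i)_i\big)\Big)\le\delta(S).\tag{4}$$

Define $\mathcal M$ by $f_i(x,u)=e_i(x,g_i(u))$. For any $\Phi_1,\dots,\Phi_W$, the recursion (1) expresses $(V^{\Phi_w})_w$ as a measurable function of $(Z_i)_i$. The solution in $\mathcal M$ is the same function of $(g_i(U_{L(i)}))_i$. By (4), $\Delta(\mathcal M,\mathcal A)\le\delta(S)$, so both inequalities in (3) are equalities for this $\mathcal M$.

In the last assertion, necessity is immediate. For sufficiency, choose interpolations by Lemma 3 and note that $\delta(S)=0$. ∎

**Proof of Theorem 10.** *1 ⇒ 2.* Fix $\mathcal M$, $e$, $\Phi$ and $i$. Put $z_i(u)=(f_i(x,u))_{x\in D_i}$ and
$$B=\{(x,u):f_i(x,u)\ne e_i(x,z_i(u))\}.$$
The set $B$ is measurable, and $\mathbb P((x,U_{L(i)})\in B)=0$ for each $x$. By Fubini's theorem, the same holds when $x$ is replaced by a random variable independent of $U_{L(i)}$.

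Let $C$ be the set of variables with a countable state space. Let $J$ be the set of starting points of directed paths $j_1\to\dots\to j_m\to i$ with $j_1,\dots,j_m\notin C$. By condition 1, $L(J)\cap L(i)=\emptyset$. Moreover, every parent of a vertex of $J\cup\{i\}$ lies in $J\cup C$.

For $c\in\mathcal V_C$, set $V_j^c=c_j$ for $j\in C$, and define recursively
$$V_j^c=\phi_j\big(f_j(V^c_{\mathrm{pa}(j)},U_{L(j)})\big),\qquad j\in J.$$
Then $V^c_{\mathrm{pa}(i)}$ is a function of $U_{L(J)}$, hence independent of $U_{L(i)}$. On the event $\{V_C^\Phi=c\}$, induction along the graph gives $V^\Phi_{\mathrm{pa}(i)}=V^c_{\mathrm{pa}(i)}$. Since $\mathcal V_C$ is countable,
$$\mathbb P\big((V^\Phi_{\mathrm{pa}(i)},U_{L(i)})\in B\big)\le\sum_{c\in\mathcal V_C}\mathbb P\big((V^c_{\mathrm{pa}(i)},U_{L(i)})\in B\big)=0.$$
So each $V^\Phi$ almost surely solves (1) with $Z_i=z_i(U_{L(i)})$. That recursion has a unique solution, which proves statement 2.

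*2 ⇒ 3.* The mixture $\frac12(S^{(i)}_{\mathcal M_1}+S^{(i)}_{\mathcal M_2})$ is composable, and any interpolation of it interpolates both laws. With these common interpolations, statement 2 shows that corresponding counterfactual distributions are images of $S_{\mathcal M_1}$ and $S_{\mathcal M_2}$ under the same map. Hence $\Delta\le\mathrm{TV}$. The reverse inequality follows as in (3).

*3 ⇒ 4.* This is immediate.

*4 ⇒ 1.* Suppose $j_1\to\dots\to j_m\to i$ is a confounded continuous path. Choose $h\in L(j_1)\cap L(i)$, Borel isomorphisms $\beta_k:[0,1]\to\mathcal V_{j_k}$, and distinct $y_0,y_1\in\mathcal V_i$. Let $U_h$ be uniform on $[0,1]$, and set
$$f_{j_1}=\beta_1(U_h),\qquad f_{j_{k+1}}=\beta_{k+1}\circ\beta_k^{-1}(v_{j_k}).$$
Let the mechanisms off the path be constant. In $\mathcal M_1$, put $f_i=y_0$. In $\mathcal M_2$, put $f_i=y_1$ if $v_{j_m}=\beta_m(U_h)$, and $f_i=y_0$ otherwise.

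At each fixed parent value, the two mechanisms agree almost surely, so $S_{\mathcal M_1}=S_{\mathcal M_2}$. Without intervention, $V_i=y_0$ in $\mathcal M_1$ and $V_i=y_1$ in $\mathcal M_2$. Thus statement 4 fails.

*Continuous SCMs.* Construct $(D_i,e_i^\circ)$ as in the proof of Lemma 3, with the Euclidean distance in place of $r$. Every continuous SCM satisfies $f_i(x,u)=e_i^\circ(x,z_i(u))$ for all $x$ and $u$. It is therefore equivalent to $(S_{\mathcal M},e^\circ)$. As $e^\circ$ does not depend on the model, the argument for 2 ⇒ 3 applies. ∎

**Proof of Corollary 11.** By Theorems 8 and 10, only surjectivity in item 2 remains. If $S$ is as stated there, $e^\circ$ interpolates it.

For a continuous version of $S^{(i)}$, the range of $Z_i$ is analytic, hence universally measurable (Kechris, 1995, Theorem 21.10). It therefore contains a Borel set $G_i$ of full measure. For $z\in G_i$, the map $e_i^\circ(\cdot,z)$ is continuous.

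Apply Theorem 8 to $(S,e^\circ)$. By (4) with $\delta(S)=0$, we have $g_i(U_{L(i)})\in G_i$ almost surely. Changing $g_i$ on a null set makes the SCM continuous. ∎

### A.3 Proofs of Section 4.2

**Proof of Proposition 12.** *Item 1.* Take the minimizer $\mathcal M$ of Theorem 8. Under $S_{\mathcal M}$, the processes $Y_I,Y_J$ are independent for separated $I,J$. Their joint law and their two marginals are each within $\delta(S)$ of those under $S$. Hence $\eta(S)\le3\delta(S)$.

For the upper bound, fix a table $p$ and write $\eta=\eta(S)$. We show by induction on $|I|$ that the marginal $p_I$ is within $(|I|-1)\eta$ of the law of some $(g_i(U_{L(i)}))_{i\in I}$. This is clear for $|I|=1$.

Otherwise, choose $a\in I$ with $L(a)$ maximal for inclusion. Put $I_1=\{j\in I:L(j)\subseteq L(a)\}$ and $I_2=I\setminus I_1$. Since no two variables cross, $I_1$ and $I_2$ are separated.

- If $I_2\ne\emptyset$, the representations for $I_1$ and $I_2$ use disjoint exogenous variables, and we take their product. The error is at most $\eta+(|I_1|-1)\eta+(|I_2|-1)\eta=(|I|-1)\eta$.
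- If $I_2=\emptyset$, take a representation for $I\setminus\{a\}$. Variable $a$ sees all its exogenous variables. It can therefore compute the other values and draw its own from the conditional law under $p_I$. This does not increase the error.

*Item 2.* Choose $h_a\in L(a)\setminus L(b)$ and $h_b\in L(b)\setminus L(a)$. Let $\alpha,\beta,\gamma$ be independent fair bits, and put $\sigma=\gamma+\alpha\beta \pmod 2$. The *record* of $i$ lists $\alpha$ if $i\in h_a$, $\beta$ if $i\in h_b$, $\sigma$ if $i=a$, and $\gamma$ if $i=b$. Let $Y_{i,x}$ be this record, encoded in $\mathcal V_i$.

Let $I,J$ be separated. They cannot both meet $h_a$, they cannot both meet $h_b$, and they cannot split $a$ from $b$. If one contains $a$ and $b$, the other has empty records. Otherwise at most one of $\sigma,\gamma$ appears, so the bits that appear are independent and each appears on one side only. Hence $\eta(S)=0$.

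Suppose the law of the records is compatible. Then $\alpha$ is almost surely a function of $U_{L(j)}$ for every $j\in h_a$. Conditioning successively on subfamilies of independent variables amounts to conditioning on their intersection, and $\bigcap_{j\in h_a}L(j)=\{h_a\}$. So $\alpha$ is a function of $U_{h_a}$. Likewise, $\beta$ is a function of $U_{h_b}$.

For $s,t\in\{0,1\}$, draw one copy of $U_{h_a}$ conditioned on $\alpha=s$ and one copy of $U_{h_b}$ conditioned on $\beta=t$. Draw the remaining exogenous variables once, with all draws independent. Each of the four combinations gives $\sigma_s+\gamma_t=st\pmod2$ almost surely. Here $\sigma_s$ does not depend on $t$ because $a\notin h_b$, and $\gamma_t$ does not depend on $s$ because $b\notin h_a$. Summing the four equations gives $0=1\pmod2$. This table is thus incompatible, and $\delta(S)>0$ by Lemma 2.

If $a$ has a parent, split $\mathcal X_a$ into $W+1$ nonempty Borel cells. Draw $W+1$ bits uniformly subject to having sum $\sigma$ modulo $2$. On the $l$-th cell, let $Y_{a,x}$ encode $\alpha$ and the $l$-th bit, and interpolate with one point per cell. The law of the records is still a table, and $\eta(S)$ is still zero.

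In $W$ worlds, at most $W$ of these bits are read, at positions determined by $(\alpha,\beta,\gamma)$. Given $(\alpha,\beta,\gamma)$, any $W$ of them are independent and fair. Hence the $W$-world distributions are those of the model in which all $W+1$ bits are independent private noise of $a$. That model belongs to $\mathfrak M$, with $\alpha$ stored in $U_{h_a}$, $\beta$ stored in $U_{h_b}$, and $\gamma$ private to $b$. ∎

**Proof of Proposition 13.** Necessity follows from Lemma 3 and Definition 1.

For sufficiency, consider the laws on $\{0,1\}^{\mathbb T\times\mathbb N}$, with the topology of convergence of cylinder probabilities. This space is compact by the theorems of Tychonoff and Kolmogorov. We impose two kinds of conditions:

- every marginal on finitely many bits, grouped by variable, is compatible;
- for every $\tau$ and $k$, the $k$-bit marginal on $\tau$ is that of $P_\tau$.

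These conditions are closed, by Lemma 2 for the first kind. A law given by (b), padded with zeros, meets all conditions of the first kind and any prescribed finite set of the second kind. By compactness, one law meets all of them.

Decoding each coordinate gives a response law $S$ with marginals $P_\tau$. By (a) and Lemma 3, each $S^{(i)}$ is composable. The law of the codes of finitely many coordinates is a weak limit of its zero-padded truncations, so it is compatible by Lemma 2. Hence every table of $S$ is compatible, and Theorem 8 applies. ∎

### A.4 Proof of Section 4.3

**Proof of Proposition 14.** We use the following fact (Rüschendorf, 2009, Proposition 2.1). Let $Y$ have distribution function $F$ and quantile function $G$, and let $\xi$ be an independent uniform variable. Then $\Theta=(1-\xi)F(Y-)+\xi F(Y)$ is uniform, and $G(\Theta)=Y$ almost surely.

Choose interpolations and work with the version $Y_{i,x}=e_i(x,Z_i)$. By Fubini's theorem, $F_i(y|x)=\mathbb P(Y_{i,x}\le y)$ and $F_i(y-|x)=\mathbb P(Y_{i,x}<y)$ are jointly measurable in $(x,y)$. Take independent uniform variables $\xi_1,\dots,\xi_d$, independent of $(Z_i)_i$, and put
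$$\Theta_{i,x}=(1-\xi_i)F_i(Y_{i,x}-|x)+\xi_iF_i(Y_{i,x}|x).$$
Let $E_{i,x}$ be the standard normal quantile of $\Theta_{i,x}$, with value $0$ when $\Theta_{i,x}\in\{0,1\}$.

This is a jointly measurable function of $(x,Z_i,\xi_i)$. For each $x$, it has law $\mathcal N(0,1)$ and satisfies $\psi_i(E_{i,x}|x)=Y_{i,x}$ almost surely. So the law $N$ of $E$ is a normalization.

Every table of $S$ is a table of $N$, whence $\delta(S)\le\delta(N)$. By (4), the law of $(Z_i)_i$ is within $\delta(S)$ of a compatible law. This remains true after adjoining the private noises $\xi_i$. Every table of $N$ is a componentwise image of the law of $((Z_i,\xi_i))_i$, whence $\delta(N)\le\delta(S)$. ∎

### A.5 Proofs of Section 4.4

**Proof of Theorem 15.** *Necessity.* Let $\mathcal M$ entail $Q$, and fix $k$. Let $\lambda_i$ be the average over $w\le k$ of the laws of $(X_i^w,U_{L(i)})$. As $l$ grows, the $\sigma$-algebras generated by $([x]_l,u)$ increase and generate the Borel sets of $\mathcal X_i\times\mathcal U_{L(i)}$.

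For $l$ large, the finite-valued map $[f_i(x,u)]_k$ therefore agrees with a measurable function $\rho_{i,k}([x]_l,u)$ outside a set of $\lambda_i$-measure at most $2^{-k}/k$. Choose one $l=m_k$ that works for all $i$, and put $R_{i,k}=\rho_{i,k}(\cdot,U_{L(i)})$. These maps solve every $\Pi(m,n)$.

*Sufficiency.* Take a solution of $\Pi(m,n)$, and let $R_{i,k}$ be a fixed map for $k>n$. Consider the joint law of all the $R_{i,k}$ and of the codes of all the $\bar V_i^w$ and $X_i^w$. It lives on a countable product of finite sets, so these laws converge along a subsequence.

The law of the codes does not depend on $n$, so in the limit we recover $\bar V\sim Q$ and the associated $X_i^w$. The inequalities (2) persist for all $w\le k$, since each involves finitely many coordinates. With $R_i=(R_{i,k})_k$, Lemma 2 shows that $(R_i)_i$ has the law of some $(g_i(U_{L(i)}))_i$.

Define $c_i(x,r)$ by taking the bitwise limit superior of $r_k([x]_{m_k})$ as $k\to\infty$, and applying the left inverse of the code of $\mathcal V_i$. This map is measurable. By (2) and the Borel–Cantelli lemma, almost surely
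$$\bar V_i^w=c_i(X_i^w,R_i)\qquad\text{for all }i,w.$$
By acyclicity, these equations determine $\bar V$ from $(R_i)_i$. They are the equations for the natural values of the SCM $f_i(x,u)=c_i(x,g_i(u))$, which therefore entails $Q$. ∎

**Proof of Proposition 16.** *Item 1.* Let $\mathcal H=\{\{1,2\},\{2,3\},\{3,4\}\}$, and let $2\to1$ be the only edge. Take $\mathcal V_1=\mathcal V_3=\{0,1\}$ and $\mathcal V_2=\mathcal V_4=[0,1)$. With $A,C$ independent and uniform, define $\mathcal M_*$ by
$$f_1(x)=\mathbf 1\{x=A\},\qquad f_2=A,\qquad f_3=\mathbf 1\{A<C\},\qquad f_4=C.$$

We first construct approximations $\mathcal M_n\in\mathfrak M$. Let $U_{12}=(A_0,\dots,A_{n-1})$, with the $A_k$ independent and uniform on $[k/n,(k+1)/n)$. Let $U_{23}=K$ be uniform on $\{0,\dots,n-1\}$, and let $U_{34}=C$. Set
$$f_1(x)=\mathbf 1\{x\in\{A_0,\dots,A_{n-1}\}\},\qquad f_2=A_K,\qquad f_3=\mathbf 1\{K/n<C\},\qquad f_4=C.$$
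Couple the two models by $A=A_K$. For every measurable $\phi_2$ and all $l\ne k$, we have $\phi_2(A_k)\ne A_l$ almost surely. So the two versions of $f_1$ agree almost surely at $\phi_2(A)$. The two versions of $f_3$ differ with probability at most $1/n$. Hence $\Delta(\mathcal M_n,\mathcal M_*)\le1/n$.

Now suppose $\mathcal M\in\mathfrak M$ is equivalent to $\mathcal M_*$. Without intervention, $V_3=\mathbf 1\{V_2<V_4\}$ almost surely, and $V_4$ is uniform and independent of $(U_{12},U_{23})$. Therefore
$$\mathbb E[V_3\mid U_{12},U_{23}]=1-V_2.$$
Since $V_3$ is a function of $(U_{23},U_{34})$, the left side is a function of $U_{23}$. So $V_2$ is independent of $U_{12}$. The interventions $\mathrm{do}(2,x)$ show that $f_1(x,U_{12})=0$ almost surely for every $x$. Fubini's theorem then gives $V_1=0$ almost surely, whereas $V_1=1$ in $\mathcal M_*$.

*Item 2.* Let $\mathcal V_1=[0,1)$ and $\mathcal V_2=\{0,1\}$, and let $\bar V_1^\Phi=A$ be uniform. Put $\bar V_2^\Phi=0$ if $\phi_1(A)$ falls on an atom of its own law, and $\bar V_2^\Phi=1$ otherwise.

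Given countably many interventions, let $D$ be the countable set of all these atoms. The mechanism $f_2(x)=\mathbf 1\{x\notin D\}$ reproduces the corresponding marginal.

Suppose one SCM, with any confounding, entails the whole law. The constant interventions and Fubini's theorem give $\int_0^1f_2(x,U)\,dx=0$ almost surely. The rotations $\phi_1(v)=v+t\bmod1$ give $\int_0^1f_2(V_1+t\bmod1,U)\,dt=1$ almost surely. The two integrals are equal, a contradiction. ∎

## References

- A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.
- D. L. Cohn. Measurable choice of limit points and the existence of separable and measurable processes. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 22, 1972.
- L. De Lara. Canonical representations of Markovian structural causal models: a framework for counterfactual reasoning. arXiv:2507.16370, 2025a.
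- L. De Lara. A clarification on the links between potential outcomes and do-interventions. *Journal of Causal Inference*, 2025b.
- L. De Lara, A. González-Sanz, N. Asher, L. Risser, and J.-M. Loubes. Transport-based counterfactual models. *JMLR*, 25, 2024.
- P. Diaconis and S. Janson. Graph limits and exchangeable random graphs. *Rend. Mat. Appl.*, 28, 2008.
- R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43, 2016.
- R. J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534, 2023.
- T. Fritz. Beyond Bell's theorem: correlation scenarios. *New Journal of Physics*, 14, 2012.
- R. D. Gill and J. M. Robins. Causal inference for complex longitudinal data: the continuous case. *Annals of Statistics*, 29, 2001.
- J. Hoffmann-Jørgensen. Existence of measurable modifications of stochastic processes. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 25, 1973.
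- O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- M. Navascués and E. Wolfe. The inflation technique completely solves the causal compatibility problem. *Journal of Causal Inference*, 8, 2020.
- J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.
- S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics*, 24, 1994.
- D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.
- L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139, 2009.
- B. Steudel and N. Ay. Information-theoretic inference of common ancestors. *Entropy*, 17, 2015.
- E. Wolfe, R. W. Spekkens, and T. Fritz. The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 7, 2019.
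- J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.
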